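# On the Existence of Median Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The RANKING FOREST procedure aggregates scoring functions by taking their median for the probabilistic Kendall $\tau$ distance. Apart from elementary cases, such as finitely many finite trees, the existence of this median has been treated as a hypothesis. We prove that every finite family of measurable scoring functions has a median, whatever the input distribution. So does every infinite forest of ranking trees, and every family of linear scores when the input has a density. In all three cases, approximate medians are close to exact ones. On the other hand, we construct a countable weighted family on the unit interval that has no median. The medians of growing samples from it have, almost surely, no convergent subsequence. Finally, we show that one coin toss always restores existence: for any family, the infimum is attained by a rule that chooses between at most two scores for each instance.

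**Index Terms**—Rank aggregation, median procedure, Kendall $\tau$, ranking trees, Young measures, purification, median orders.

## 1 INTRODUCTION

In regression, the predictions of a RANDOM FOREST are averaged. The aggregate is therefore always defined, and it converges as trees are added [1]. In bipartite ranking, only the order induced by a scoring function matters. The RANKING FOREST method of Clémençon [2], see also [3], accordingly replaces the average by a median in the sense of Kemeny [4]: a scoring function whose mean Kendall $\tau$ distance to the members of the ensemble is smallest.

When finitely many items are ranked, a median exists trivially, and its statistical behavior has been studied in [5] for instance. The same goes for finitely many ranking trees, which are constant on the cells of a common finite partition. It is pointed out in subsection 3.2.3 of [2] that there is no such guarantee for general scoring functions, and the consistency result of that paper (Theorem 4.1 therein) assumes that a median exists. The difficulty is that the space of scoring functions is not compact: under Lebesgue measure, the binary digits of $x\in[0,1]$ are at mutual distance $3/8$. We ask which ensembles have a median, and what takes its place when there is none.

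The classical remedy for such a lack of compactness is to let each instance receive a random score [6]. Relaxations of this kind have been developed for partitions of graph limits [7], [8] and for transport problems that are quadratic in the coupling [9]. They yield randomized optimizers, or deterministic ones on an enlarged probability space. Removing the randomization on the original space is another matter. The Dvoretzky–Wald–Wolfowitz theorem [10] does so while preserving finitely many integrals, but its extension to countably many fails on ordinary probability spaces [11], and the Kendall criterion involves infinitely many. The closest structural result we know concerns the Gromov–Wasserstein problem with squared Euclidean costs, where some optimal plan is carried by two graphs when the source has a density [12]. That result relies on the smooth, finite-dimensional form of the cost. Here the cost is discontinuous in the scores and merely measurable in the instances.

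We prove that two scores per instance always suffice, that two may be necessary, and that one suffices for finite ensembles, for forests of trees, and for linear scores under a density assumption. The starting point is the second-order optimality condition, a familiar tool in the study of energy-minimizing measures, see [13]. It attaches a Hilbert space embedding to each randomized optimizer. The antisymmetry of pairwise comparisons forces this embedding to vanish wherever three scores are used. For a finite ensemble, the fact that vote counts take finitely many values then forces it to be discrete.

Section 2 introduces the notation and the relaxed problem. The main theorems are stated in Section 3, along with the structural results behind them. Section 4 draws consequences for large forests and large test samples, and Section 5 concludes. All proofs are given in the Appendix.

## 2 BACKGROUND AND PRELIMINARIES

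### 2.1 Median Scoring Functions

Let $X,X'$ be independent with distribution $\mu$ on $\mathcal X=\mathbb R^q$, and let $\mathcal S$ be the set of Borel functions $s:\mathcal X\to\mathbb R$. Since $\mu$ is arbitrary, this covers every standard Borel probability space. With $\operatorname{sgn}0=0$, the probabilistic Kendall distance of [2] is the pseudo-metric
$$d(s_1,s_2)=\tfrac12\,\mathbb E\,\big|\operatorname{sgn}(s_1(X)-s_1(X'))-\operatorname{sgn}(s_2(X)-s_2(X'))\big|.$$
A *profile* is a randomized scoring function $S(\cdot,Z)$, where $S$ is jointly measurable and $Z$ takes its values in a standard Borel space. A finite weighted family corresponds to a variable $Z$ with finitely many values.

**Definition 2.1** (MEDIAN.) *Set $\Delta(s)=\mathbb E\,d(s,S(\cdot,Z))$ and $\Delta^*=\inf_{s\in\mathcal S}\Delta(s)$. A median is an element of $\mathcal M=\{s\in\mathcal S:\Delta(s)=\Delta^*\}$. A sequence $(s_n)$ in $\mathcal S$ is minimizing if $\Delta(s_n)\to\Delta^*$.*

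The profile enters the problem only through its *margin* and its *tie frequency*,
$$A(x,y)=\mathbb E\operatorname{sgn}(S(x,Z)-S(y,Z)),\qquad N(x,y)=\mathbb P\{S(x,Z)=S(y,Z)\}.$$

### 2.2 Mixed Scoring Rules

After an increasing transformation, scores may be taken in $[0,1]$. A *mixed rule* is a probability measure $\pi(dx,dt)=\mu(dx)\pi_x(dt)$ on $\Omega=\mathcal X\times[0,1]$. The instance $x$ receives a score drawn from $\pi_x$, independently of other instances. A scoring function $s$ is identified with the rule $\pi_x=\delta_{s(x)}$.

For independent pairs $(X,T),(X',T')$ with law $\pi$, put
$$d(\pi,s)=\tfrac12\,\mathbb E\,|\operatorname{sgn}(T-T')-\operatorname{sgn}(s(X)-s(X'))|,\qquad \Delta(\pi)=\mathbb E\,d(\pi,S(\cdot,Z)).$$
We have $|a-b|=1-ab-\mathbb I\{a=b=0\}$ for $a,b\in\{-1,0,1\}$. Hence $\Delta(\pi)=(1-J(\pi))/2$, where $J(\pi)=\iint k\,d\pi\,d\pi$ and
$$k\big((x,t),(y,u)\big)=A(x,y)\operatorname{sgn}(t-u)+N(x,y)\,\mathbb I\{t=u\}.\tag{1}$$
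The kernel $k$ is symmetric and satisfies $-|A(x,y)|\le k\le1$. A minimizer of $\Delta$ among mixed rules is called a *mixed median*. The next statement is a relaxation result of the usual kind, *cf.* [7], [9], although ties require some care.

**Proposition 2.2** (RELAXATION.) *Every profile has a mixed median. Any mixed median $\pi$ satisfies $\Delta(\pi)=\Delta^*$ and gives a single score to each atom of $\mu$.*

## 3 EXISTENCE OF MEDIANS

### 3.1 Main Results

**Theorem 3.1** (EXISTENCE AND STABILITY.) *Suppose that one of the following holds.*

*(i) The profile is finite.*

*(ii) Almost surely, $S(\cdot,Z)$ takes at most countably many values.*

*(iii) The distribution $\mu$ has a density and $S(x,Z)=\langle Z,x\rangle$ for a random vector $Z$ in $\mathbb R^q$.*

*Then $\mathcal M\neq\emptyset$. Moreover, every minimizing sequence satisfies $d(s_n,\mathcal M)\to0$.*

Case (i) requires no regularity of the scoring functions or of $\mu$. Case (ii) covers every randomized ranking tree, with no bound on the depth and no restriction on the splits. The last assertion is not a compactness statement, since $\mathcal M$ need not be compact.

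Without any assumption, the following remains true.

**Theorem 3.2** (TWO SCORES SUFFICE.) *For every $\mu$ and every profile, there exist measurable functions $s_-,s_+,p:\mathcal X\to[0,1]$ such that the rule*
$$\pi_x=(1-p(x))\,\delta_{s_-(x)}+p(x)\,\delta_{s_+(x)}\tag{2}$$
*satisfies $\Delta(\pi)=\Delta^*$.*

The third theorem shows that "two" cannot be replaced by "one" in Theorem 3.2, nor "finite" by "countable" in Theorem 3.1.

**Theorem 3.3** (NON-EXISTENCE.) *Let $\mu$ be uniform on $[0,1)$ and let $\ell\in(0,1)$. There is a profile made of countably many piecewise affine, finite-to-one scoring functions such that every minimizing sequence satisfies*
$$\liminf_{n\to\infty}d(s_n,s)\ge\ell^2/4\qquad\text{for all }s\in\mathcal S.$$
*In particular, $\mathcal M=\emptyset$.*

For comparison, two scoring functions whose values are independent and continuously distributed are at distance $1/2$.

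**Remark 1** (ON TOURNAMENTS.) The proof of Theorem 3.2 uses only that $A$ is antisymmetric, that $N$ is symmetric and nonnegative, that $|A|+N\le1$ and that $N(x,x)=1$. Case (i) of Theorem 3.1 uses in addition only that $A$ and $N$ take finitely many values. Taking $N=\mathbb I\{x=y\}$, we find that every measurable tournament has a measurable median order, that is, a score maximizing the measure of forward arcs minus that of backward arcs. For weighted tournaments, the optimum is attained with at most two positions per vertex.

### 3.2 The Structure of Mixed Medians

Theorems 3.1 and 3.2 rest on the four results below. Throughout this subsection, $\pi$ is a fixed mixed median, and we write $\omega=(x,t)$, $\omega'=(y,u)$.

**Proposition 3.4** (SECOND-ORDER EXPANSION.) *There exist bounded measurable maps $\phi:\Omega\to\ell_2(\mathbb N)$ and $f:\mathcal X\times\Omega\to\mathbb R$ such that $\int\phi(x,t)\pi_x(dt)=0$ for almost every $x$ and, $\pi\otimes\pi$-almost everywhere,*
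$$k(\omega,\omega')=f(x,\omega')+f(y,\omega)-\langle\phi(\omega),\phi(\omega')\rangle.\tag{3}$$
*Moreover, every mixed rule $\pi'\ll\pi$ satisfies*
$$\Delta(\pi')=\Delta^*+\tfrac12\Big\|\int\phi\,d\pi'\Big\|^2.\tag{4}$$

Let $\mathcal X_0=\{x:\phi(x,\cdot)=0\ \ \pi_x\text{-a.e.}\}$ and $\mathcal X_1=\mathcal X\setminus\mathcal X_0$. By Proposition 2.2, the atoms of $\mu$ lie in $\mathcal X_0$. On $\mathcal X_0$, randomization can be removed at no cost.

**Lemma 3.5** (PURIFICATION.) *Let $\pi'\ll\pi$ be a mixed rule with $\int\phi\,d\pi'=0$. There is a measurable function $s$ on $\mathcal X_0$, with $s(x)\in\operatorname{supp}\pi'_x$ almost everywhere, such that replacing $\pi'_x$ by $\delta_{s(x)}$ on $\mathcal X_0$ gives a mixed median.*

On $\mathcal X_1$, there is little randomization to begin with.

**Proposition 3.6** (NO THIRD SCORE.) *For almost every $x\in\mathcal X_1$, the measure $\pi_x$ has the form (2) with $s_-(x)<s_+(x)$ and $0<p(x)<1$.*

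Theorem 3.2 follows from Proposition 3.6 and Lemma 3.5 with $\pi'=\pi$.

To remove the last coin toss, define
$$\psi(x)=\phi(x,s_+(x))-\phi(x,s_-(x)),\qquad x\in\mathcal X_1.$$
Since $\phi$ is centered, $\phi(x,s_+(x))=(1-p(x))\psi(x)$ and $\phi(x,s_-(x))=-p(x)\psi(x)$. In particular $\psi\ne0$ almost everywhere on $\mathcal X_1$. By (4), using $s_+$ on a set $D\subset\mathcal X_1$ and $s_-$ on $\mathcal X_1\setminus D$ preserves optimality exactly when
$$\int_{\mathcal X_1}(\mathbb I_D-p)\,\psi\,d\mu=0.\tag{5}$$
This is an infinite system of equations, which may have no solution $D$. The next result allows it to be solved on each level set of $\psi$ separately.

**Proposition 3.7** (DISCRETENESS.) *In each case of Theorem 3.1, the map $\psi$ takes at most countably many values outside a null set.*

### 3.3 A Profile with No Median

We now describe the example behind Theorem 3.3. Cut $[0,1)$ into four intervals, called *blocks*: a block $P$ of *probes*, of length $\ell$, and three blocks of equal length, namely two *rulers* $R_-,R_+$ and a *pivot* $O$. A point of a block is denoted by its affine coordinate in $[0,1)$. Let $\kappa(x,y)=1-2|x-y|$, and let $A_0$ be the antisymmetric kernel given by
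$$\begin{aligned}
A_0(x,r)&=\operatorname{sgn}(x-r)&&\text{on }P\times R_\pm,\\
A_0(x,o)&=1-2x&&\text{on }P\times O,\\
A_0(r,o)&=\pm1&&\text{on }R_\pm\times O,\\
A_0(x,y)&=-\tfrac14\operatorname{sgn}(x-y)\,\kappa(x,y)&&\text{on }P\times P,
\end{aligned}$$
and by zero on the remaining pairs of blocks. We shall build a profile with $N=0$ almost everywhere such that, for some $c>0$ and all blocks $E,F$,
$$A=\frac{c\,A_0}{\mu(E)\mu(F)}\quad\text{on }E\times F.\tag{6}$$

The pivot keeps the rulers apart. The probe $x$ is equally well placed at graduation $x$ of either ruler. Two probes on the same ruler are ordered increasingly, against the majority when they are close to each other. Nearby probes therefore avoid sharing a ruler, and minimizing sequences alternate ever faster between the two. This is the mechanism of the classical Bolza–Young examples in the calculus of variations [6].

## 4 SOME STATISTICAL CONSEQUENCES

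By Theorem 3.1(i), the existence hypothesis in Theorem 4.1 of [2] always holds when the median is taken over all scoring functions. We can also describe what happens as the ensemble grows. No complexity assumption is needed.

**Corollary 4.1** (GROWING THE FOREST.) *Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, and let $\bar s_B$ be any median of $S(\cdot,Z_1),\dots,S(\cdot,Z_B)$. The following hold almost surely.*

*(a) In each case of Theorem 3.1, $d(\bar s_B,\mathcal M)\to0$ as $B\to\infty$.*

*(b) For the profile of Theorem 3.3, $\liminf_Bd(\bar s_B,s)\ge\ell^2/4$ simultaneously for all $s\in\mathcal S$.*

Forests of ranking trees thus obey a law of large numbers, whereas general ensembles may not.

Subsection 3.2.4 of [2] compares two ways of ranking an i.i.d. test sample $X_1,\dots,X_n$. One may apply a median scoring function to it, or compute a median of the rank vectors that the ensemble assigns to it. Let $d_n$ and $\Delta_n$ be defined as $d$ and $\Delta$, with the empirical measure $\mu_n$ in place of $\mu$. A median rank vector is given by any minimizer $\hat s_n$ of $\Delta_n$.

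**Corollary 4.2** (RANKS AND RANKINGS.) *(a) In each case of Theorem 3.1, if the median $\bar s$ is unique up to $d$-distance zero, then $d_n(\hat s_n,\bar s)\to0$ almost surely.*

*(b) For the profile of Theorem 3.3 and any $s\in\mathcal S$, we have $\liminf_nd_n(\hat s_n,s)\ge\ell^2/4$ almost surely.*

In case (b), no scoring function fixed in advance reproduces the consensus ranks on large samples.

## 5 CONCLUDING REMARKS

The Kendall median is well defined for any finite ensemble of scoring functions and for any forest of ranking trees. For general ensembles it may not exist, and it is then replaced by a rule with two scores per instance.

Two questions are left open. Our stability statement comes with no rate, and it would be useful to know how its modulus depends on the size of the ensemble. Also, we minimize over all measurable scores, and say nothing about attainment within a prescribed subclass.

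## APPENDIX A: AUXILIARY RESULTS

For a probability measure $\pi$ on $\Omega$ and a bounded measurable function $F$ on $\mathcal X^2\times\{-1,0,1\}$, write
$$\pi[F]=\mathbb E\,F(X,X',\operatorname{sgn}(T-T')).$$
Both $\Delta(\pi)$ and $d(\pi,s)$ have this form. Call $\pi$ *regular* if the law $\nu$ of $T$ satisfies
$$\nu([t,u])\le2(u-t)\qquad\text{for all }t<u\text{ in }\operatorname{supp}\nu.\tag{7}$$
In that case every atom of $\nu$ is isolated in $\operatorname{supp}\nu$. Moreover $\nu((t,t+\delta])\le2\delta$ for $t\in\operatorname{supp}\nu$, so that
$$\mathbb P\{0<|T-T'|\le\delta\}\le4\delta.\tag{8}$$

**Lemma A.1** (MID-RANKS.) *Let $m(t)=\nu([0,t))+\nu(\{t\})/2$. Replacing $T$ by $m(T)$ makes $\pi$ regular and leaves $\operatorname{sgn}(T-T')$ almost surely unchanged.*

*Proof.* For $t<u$ we have $m(u)-m(t)\ge\nu([t,u])/2$. Hence $\{u>t:m(u)=m(t)\}$ is $\nu$-null for every $t$, and signs are preserved.

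Since $2m(T)-1=\mathbb E[\operatorname{sgn}(T-T')\mid T]$, the mid-rank function of the new law $\tilde\nu$ is the identity on a set $G$ of full measure. The same inequality gives $\tilde\nu([t,u])\le2(u-t)$ for $t<u$ in $G$. So any interval containing two points of $G$ has mass at most twice its length. For $t<u$ in $\operatorname{supp}\tilde\nu$, apply this to $(t-\eta,u+\eta)$ and let $\eta\to0$. ∎

**Lemma A.2** (COMPACTNESS.) *Every sequence $(\pi^n)$ of regular mixed rules has a subsequence converging weakly to a regular mixed rule $\pi$. Along it, $\pi^n[F]\to\pi[F]$ for every bounded measurable $F$. Also, $\int g\,d\pi^n\to\int g\,d\pi$ for every bounded $g(x,t)$ that is measurable in $x$ and continuous in $t$.*

*Proof.* The sequence is tight, so a subsequence converges. Let $t<u$ lie in the support of the limiting score law $\nu$. For large $n$, the interval $[t-\eta,u+\eta]$ contains two points of $\operatorname{supp}\nu^n$, and so has $\nu^n$-mass at most $2(u-t+2\eta)$. The portmanteau theorem gives (7).

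Let $F_\delta(x,y,z)$ equal $F(x,y,\operatorname{sgn}z)$ for $z=0$ and for $|z|\ge\delta$, and be affine in $z$ on $[-\delta,0]$ and on $[0,\delta]$. By (8), for every regular measure,
$$\big|\pi[F]-\mathbb EF_\delta(X,X',T-T')\big|\le8\delta\|F\|_\infty.$$
This proves the convergence when $F$ is continuous. So far we have used only that the first marginals converge weakly to $\mu$.

For general $F$, choose bounded continuous functions $F^j$ such that $e_j(x,y)=\max_a|F-F^j|(x,y,a)$ tends to $0$ in $L^1(\mu\otimes\mu)$. If $\pi^n$ has first marginal $\mu^n$, then
$$|\pi^n[F]-\pi^n[F^j]|\le\iint e_j\,d\mu^n\,d\mu^n.\tag{9}$$
Here $\mu^n=\mu$, and the convergence follows. The last assertion is obtained likewise, by approximating $x\mapsto g(x,\cdot)$ in $L^1(\mu;C[0,1])$ by bounded continuous maps. ∎

The next lemma is the simplest case of the purification in [10].

**Lemma A.3** (ROUNDING.) *Let $\pi$ be a mixed rule, $E$ a measurable set containing no atom of $\mu$, and $\mathcal I$ a finite partition of $[0,1]$ into intervals. There is a measurable map $I:E\to\mathcal I$ such that $\pi_x(I(x))>0$, and $\mu\{x\in E:I(x)=H\}=\pi(E\times H)$ for all $H\in\mathcal I$.*

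*Proof.* Split $E$ according to the value of $\{H\in\mathcal I:\pi_x(H)>0\}$. Each piece $E'$ is atomless, so it can be cut into sets of measures $\pi(E'\times H)$, indexed by the cells $H$ charged on it. ∎

Finally, we use the following elementary *support principle*. If $V,V'$ are i.i.d. in a separable metric space and $(V,V')$ lies almost surely in a closed set $C$, then $(v,v')\in C$ for all $v,v'$ in the support of $V$. This includes the case $v=v'$.

## APPENDIX B: TECHNICAL PROOFS

### B.1 Proof of Proposition 2.2

Existence follows from Lemmas A.1 and A.2.

Let $\pi$ be a mixed median and $a$ an atom of $\mu$. Let $\pi^t$ be obtained by replacing $\pi_a$ with $\delta_t$. Averaging $J(\pi^t)$ against $\pi_a(dt)$ leaves unchanged the contribution of all pairs of instances other than $(a,a)$. It changes that of $(a,a)$ from $\mu(\{a\})^2\pi_a^{\otimes2}\{t=u\}$ to $\mu(\{a\})^2$. Optimality thus forces $\pi_a$ to be a Dirac mass.

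Now take $\pi$ regular. Partition $[0,1]$ into intervals of length $1/n$, and $\mathcal X$ into cubes of side $1/n$. Apply Lemma A.3 in each cube deprived of its atoms. For an atom $x$, let $I(x)$ be the interval containing its score. Let $s_n(x)$ be the midpoint of $I(x)$.

The pair (cube of the instance, interval of the score) has the same law under $s_n$ as under $\pi$. Under $\pi$, replacing scores by midpoints changes $\operatorname{sgn}(T-T')$ with probability at most $4/n$, by (8). Therefore
$$s_n[F]\to\pi[F]\tag{10}$$
for every bounded uniformly continuous $F$. By (9), this extends to every bounded measurable $F$. In particular $\Delta(s_n)\to\Delta(\pi)$, so that $\Delta(\pi)=\Delta^*$. ∎

### B.2 Proof of Proposition 3.4

Set
$$k_1(x,\omega')=\int k((x,t),\omega')\,\pi_x(dt),\qquad k_2(x,y)=\int k_1(x,(y,u))\,\pi_y(du),$$
and $f(x,\omega')=k_1(x,\omega')-k_2(x,y)/2$. Call a function $h$ on $\Omega$ *centered* if $\int h(x,t)\pi_x(dt)=0$ for almost every $x$. The kernel
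$$M(\omega,\omega')=f(x,\omega')+f(y,\omega)-k(\omega,\omega')$$
is symmetric, bounded by $4$ and centered in each variable. With $g(\omega)=\int k(\omega,\omega')\pi(d\omega')$, every integrable centered $h$ satisfies
$$J((1+h)\pi)=J(\pi)+2\int gh\,d\pi-\iint M(\omega,\omega')h(\omega)h(\omega')\,d\pi\,d\pi.\tag{11}$$

If $h$ is also bounded, then $(1+\epsilon h)\pi$ is a mixed rule for small $|\epsilon|$. By optimality, the linear term in (11) vanishes and the double integral is nonnegative. The choice $h=g-\mathbb E[g\mid X]$ shows that $g$ depends on $x$ only. So the linear term vanishes for all integrable centered $h$.

Since $M$ is centered, it is the kernel of a nonnegative Hilbert–Schmidt operator on all of $L^2(\pi)$. By the spectral theorem, $M=\sum_i\phi_i\otimes\phi_i$ in $L^2(\pi\otimes\pi)$. The $\phi_i$ lie in the range of the operator and are therefore centered. For any set $W$ with $\pi(W)>0$,
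$$\sum_i\Big(\frac1{\pi(W)}\int_W\phi_i\,d\pi\Big)^2=\frac1{\pi(W)^2}\iint_{W\times W}M\,d\pi\,d\pi\le4.$$
All averages of $(\phi_1,\dots,\phi_n)$ thus lie in the closed ball of radius $2$, and hence so do almost all its values. It follows that $\phi=(\phi_i)_{i}$ satisfies $\|\phi\|\le2$ almost everywhere. The series then converges almost everywhere, which gives (3). Applying (11) to $h=d\pi'/d\pi-1$ gives (4). ∎

### B.3 Proof of Lemma 3.5

At the atoms of $\mu$, the measure $\pi'_x$ is already a Dirac mass. Let $E$ be $\mathcal X_0$ deprived of these atoms. Start from $\rho^0=\pi'$ and $\mathcal I_0=\{[0,1]\}$.

Given $\rho^{n-1}$, choose a finite partition $\mathcal I_n$ into intervals that refines $\mathcal I_{n-1}$, such that each cell $H$ either is a singleton or has both its length and its mass $\rho^{n-1}(\mathcal X\times H)$ at most $2^{-n}$. Apply Lemma A.3 to $\rho^{n-1}$ to obtain $I_n:E\to\mathcal I_n$. Set $\rho^n_x=\rho^{n-1}_x(\,\cdot\mid I_n(x))$ on $E$, and $\rho^n_x=\pi'_x$ elsewhere.

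By construction, $I_n(x)\subset I_{n-1}(x)$, and the cells of $\mathcal I_n$ have the same masses under $\rho^n$ and $\rho^{n-1}$. Also $\rho^n\ll\pi$, and $\int\phi\,d\rho^n=0$ because $\phi$ vanishes over $E$. By (4), each $\rho^n$ is a mixed median.

Let $s(x)$ be the unique point of $\bigcap_n\overline{I_n(x)}$. It belongs to $\operatorname{supp}\pi'_x$, since $\pi'_x(I_n(x))>0$ for all $n$.

We claim that, for almost every $x\in E$, $s(x)\in I_m(x)$ for all $m$. If this fails for some $m$, then $s(x)$ is one of the countably many endpoints $e$ of cells. For every $n\ge m$, the cell $I_n(x)$ is then one of the at most two non-singleton cells of $\mathcal I_n$ whose closure contains $e$. For given $e$ and $m$, this event has measure at most $2^{1-n}$ for every $n\ge m$. The claim follows.

Let $\rho^\infty$ be the rule described in the lemma. By the claim, the pair formed by $X$ and the cell of $\mathcal I_n$ containing $T$ has the same law under $\rho^\infty$ and $\rho^n$. Two such pairs determine the value of $k$, unless both scores fall in the same non-singleton cell. That happens with probability at most $2^{-n}$. Hence $|J(\rho^\infty)-J(\rho^n)|\le2^{1-n}$, and $\rho^\infty$ is a mixed median. ∎

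### B.4 Proof of Proposition 3.6

Consider the measure $\mu(dx)\pi_x(dt_1)\pi_x(dt_2)\pi_x(dt_3)$, and set
$$\alpha=\phi(x,t_2)-\phi(x,t_1),\qquad\beta=\phi(x,t_3)-\phi(x,t_2).$$
Fix rationals $a<b$ such that the event $W=\{t_1<a<t_2<b<t_3\}$ has positive probability. Draw $(x,t_1,t_2,t_3)$ and $(y,u_1,u_2,u_3)$ independently, each conditioned on $W$. Denote by $\alpha',\beta'$ the vectors attached to the second draw, and put $k_{ij}=k((x,t_i),(y,u_j))$ and $A=A(x,y)$.

Identity (3) holds almost surely for all nine pairs $(i,j)$, and the terms in $f$ cancel in double differences. Moreover, $k_{ij}=A\operatorname{sgn}(i-j)$ for $i\ne j$. Hence
$$\begin{aligned}
\langle\alpha,\beta'\rangle&=k_{13}+k_{22}-k_{12}-k_{23}=k_{22}+A,\\
\langle\beta,\alpha'\rangle&=k_{31}+k_{22}-k_{21}-k_{32}=k_{22}-A,\\
\langle\alpha,\alpha'\rangle&=-k_{11}-k_{22}\le2|A|,\\
\langle\beta,\beta'\rangle&=-k_{22}-k_{33}\le2|A|.
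\end{aligned}$$
Eliminating $A$, we obtain almost surely
$$\max\{\langle\alpha,\alpha'\rangle,\langle\beta,\beta'\rangle\}\le|\langle\alpha,\beta'\rangle-\langle\beta,\alpha'\rangle|.$$
This is a closed condition. By the support principle, it holds with $(\alpha',\beta')=(\alpha,\beta)$ at every point of the support, and there its right-hand side is zero. So $\alpha=\beta=0$ almost surely on $W$.

Now let $a,b$ vary and permute the indices. For almost every $x$, the function $\phi(x,\cdot)$ takes the same value at $t_1,t_2,t_3$ for $\pi_x^{\otimes3}$-almost every triple of distinct scores.

Suppose that $\pi_x$ is not carried by two points. Then, given any $t_1\ne t_2$, a third score differs from both with positive probability. By Fubini's theorem, $\phi(x,\cdot)$ is $\pi_x$-almost surely constant, hence zero because it is centered. The same conclusion holds if $\pi_x$ is a Dirac mass. Therefore $\pi_x$ has exactly two support points for almost every $x\in\mathcal X_1$. ∎

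### B.5 Proof of Proposition 3.7

We may assume $\mu(\mathcal X_1)>0$. Write $k_{+-}=k((x,s_+(x)),(y,s_-(y)))$, and similarly for the other signs. Both scores carry positive mass, so (3) gives, for almost every $(x,y)\in\mathcal X_1^2$,
$$\langle\psi(x),\psi(y)\rangle=k_{+-}+k_{-+}-k_{++}-k_{--}.\tag{12}$$

*Case (i).* Assume only that $A$ and $N$ take finitely many values outside a null set. By (1), the right-hand side of (12) then lies almost surely in a fixed finite set $V$. Let $K$ be the support of the law of $\psi(X)$ given $X\in\mathcal X_1$. By the support principle, $\langle v,w\rangle\in V$ for all $v,w\in K$. Thus $\|v-w\|^2$ takes finitely many values on $K^2$, and distinct points of $K$ are at distance bounded away from zero. Since $\ell_2(\mathbb N)$ is separable, $K$ is countable.

For the other two cases, choose a rational $b$ such that $E=\{x\in\mathcal X_1:s_-(x)<b<s_+(x)\}$ has positive measure. Choose $v\neq0$ in the support of the law of $\psi(X)$ given $X\in E$. On $E^2$ we have $k_{+-}+k_{-+}=0$. For each $\eta>0$, restricting $\psi$ to a small ball around $v$ yields a set $E_\eta\subset E$ of positive measure with
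$$\big|k_{++}+k_{--}+\|v\|^2\big|<\eta\qquad\text{a.e. on }E_\eta^2.\tag{13}$$

*Case (ii).* Take $\eta=\|v\|^2/2$. Since $k\ge-|A|$, inequality (13) gives $|A|\ge\|v\|^2/4$ almost everywhere on $E_\eta^2$. We show that this is impossible, so that $\mathcal X_1$ is in fact null. Set
$$w(x,z)=\mu\{S(\cdot,z)=S(x,z)\},\qquad m(x,z)=\mu\{S(\cdot,z)<S(x,z)\}+w(x,z)/2.$$
By the assumption and Fubini's theorem, $w(x,Z)>0$ almost surely for almost every $x$. If $S(x,z)\ne S(y,z)$, then $|m(x,z)-m(y,z)|\ge w(x,z)/2$. Therefore, for every $\gamma>0$,
$$|A(x,y)|\le\mathbb P\{w(x,Z)<\gamma\}+\frac2\gamma\,\mathbb E|m(x,Z)-m(y,Z)|.$$
The map $x\mapsto m(x,\cdot)$ takes its values in a separable $L^1$ space. It thus sends almost every $x\in E_\eta$ into the support of the image of $\mu|_{E_\eta}$. For such an $x$, choose $\gamma$ so that the first term is below $\|v\|^2/8$. The second term is below $\|v\|^2/8$ for a set of $y\in E_\eta$ of positive measure. This is the desired contradiction.

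*Case (iii).* Here $A(x,y)=a(x-y)$, where $a(\lambda z)=a(z)$ for all $\lambda>0$. By Fubini's theorem, $N$ is almost everywhere equal to the constant $n_0=\mathbb P\{Z=0\}$. So $k_{++}$ and $k_{--}$ belong to $\{A,-A,n_0\}$.

For $\eta<\|v\|^2$, the quantity $-k_{++}-k_{--}$ in (13) is positive, and must therefore equal $2|A|$ or $|A|-n_0$. Hence, for almost every $(x,y)\in E_\eta^2$, the value $|a(x-y)|$ is within $\eta$ of the set $V=\{\|v\|^2/2,\ \|v\|^2+n_0\}$.

Let $g=\mathbb I_{E_\eta}\min\{1,d\mu/dx\}$. The function $z\mapsto\int g(y+z)g(y)\,dy$ is continuous and positive at $0$. So $|a(z)|$ is within $\eta$ of $V$ for Lebesgue-almost every $z$ near the origin. By homogeneity, the same holds for almost every $z\in\mathbb R^q$. Letting $\eta\to0$ gives $|a|\in V$ almost everywhere. Thus $A$ and $N$ take finitely many values outside a null set, and the argument of case (i) applies. ∎

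### B.6 Proof of Theorem 3.1

It suffices to show that every minimizing sequence $(s_n)$ has a subsequence along which there are medians $\bar s_n$ with $d(s_n,\bar s_n)\to0$. By Lemmas A.1 and A.2, we may assume that the $s_n$ are regular and converge to a regular mixed median $\pi$, with score law $\nu$. We use the notation of subsection 3.2.

*Step 1: moving the scores into the support.* Let $t_n(x)$ be the point of $\operatorname{supp}\pi_x$ nearest to $s_n(x)$, the smaller one in case of a tie. Lemma A.2, applied to $g(x,t)=\operatorname{dist}(t,\operatorname{supp}\pi_x)$, gives $\mathbb E|s_n(X)-t_n(X)|\to0$.

*Step 2: solving (5).* By Proposition 3.7, up to a null set, $\mathcal X_1$ is a countable union of level sets $L_v=\{\psi=v\}$. Let $D_n=\{x\in\mathcal X_1:t_n(x)=s_+(x)\}$. Let $g$ vanish outside $L_v$ and, on $L_v$, equal $(t-s_-(x))/(s_+(x)-s_-(x))$ truncated to $[0,1]$. Then $g(x,t_n(x))=\mathbb I_{D_n\cap L_v}(x)$. By Step 1, $g(X,s_n(X))-g(X,t_n(X))\to0$ in probability. Lemma A.2 thus gives
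$$\mu(D_n\cap L_v)\to\int_{L_v}p\,d\mu.$$
By dominated convergence, the absolute discrepancies have a sum over $v$ that tends to zero. As $\mathcal X_1$ has no atom, we can modify $D_n$ into a set $D'_n\subset\mathcal X_1$ such that $\mu(D_n\triangle D_n')\to0$ and $\mu(D'_n\cap L_v)=\int_{L_v}p\,d\mu$ for every $v$. This set solves (5).

*Step 3: purification.* Define $\pi'_x$ as $\delta_{s_+(x)}$ on $D'_n$ and as $\delta_{s_-(x)}$ on $\mathcal X_1\setminus D'_n$. On $\mathcal X_0$, let it be $\pi_x$ conditioned on $[t_n(x)-1/n,t_n(x)+1/n]$. Then $\pi'\ll\pi$ and $\int\phi\,d\pi'=0$. Lemma 3.5 yields a mixed median that is a scoring function $\bar s_n$. Hence $\bar s_n\in\mathcal M$.

By construction, $\bar s_n(X)\in\operatorname{supp}\nu$ almost surely, and $\bar s_n(X)-s_n(X)\to0$ in probability. In particular, $\bar s_n(X)$ converges in law to $\nu$.

*Step 4: the Kendall distance.* Let $C_\delta$ be the closure of $\{(t,u)\in(\operatorname{supp}\nu)^2:0<|t-u|\le\delta\}$. If $(t,t)\in C_\delta$, then $t$ is not isolated in the support, and so is not an atom. Hence $\nu^{\otimes2}(C_\delta)\le4\delta$ by (8).

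Two real numbers that differ by at most $\delta$, each being zero or of modulus greater than $\delta$, have the same sign. Applying (8) to $s_n$, we get
$$d(s_n,\bar s_n)\le2\,\mathbb P\{|s_n(X)-\bar s_n(X)|>\delta/2\}+4\delta+\mathbb P\{(\bar s_n(X),\bar s_n(X'))\in C_\delta\}.$$
By the portmanteau theorem, the upper limit is at most $8\delta$. Letting $\delta\to0$ completes the proof. ∎

### B.7 Proof of Theorem 3.3

*Step 1: realizing the margin.* We use McGarvey's device of pairs of voters whose opinions cancel outside a chosen set of comparisons [14]. Let $\xi\in[0,1)$ denote the global coordinate.

Let $E,F$ be disjoint finite unions of intervals. Consider the two functions equal on $(F,\ E,\ \text{the rest})$ to $(\xi,\ 1+\xi,\ 2+\xi)$ and to $(2-\xi,\ 3-\xi,\ 1-\xi)$. With equal weights, their margin is $\Pi_{E,F}=\mathbb I_{E\times F}-\mathbb I_{F\times E}$.

Let now $E$ be a union of blocks. Consider the two functions equal to the block coordinate on $E$, and to $1+\xi$ and $-1-\xi$ respectively elsewhere. Their margin is $\Gamma_E=\mathbb I_{E\times E}\operatorname{sgn}(x-y)$, in block coordinates.

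Let $P_j$, $j\ge1$, be the set of probes whose $j$-th binary digit is $1$. The four kinds of pieces of $A_0$ are, in order,
$$\Gamma_{P\cup R_\pm}-\Gamma_P-\Gamma_{R_\pm},\qquad\sum_j2^{-j}(\Pi_{P\setminus P_j,O}-\Pi_{P_j,O}),$$
$$\pm\Pi_{R_\pm,O},\qquad-\tfrac14\Gamma_P+\tfrac12\sum_j2^{-j}\Pi_{P_j,P\setminus P_j}.$$
Divide each piece by the corresponding product of block lengths. The coefficients remain absolutely summable, and negative ones are obtained by reversing the scoring functions. Normalizing the weights gives a countable profile that satisfies (6). Its members are piecewise affine and finite-to-one, so $N=0$ almost everywhere.

*Step 2: reduction to a threshold.* Let $\pi$ be any mixed rule. Let $(x,T),(x',T')$ be drawn from $\pi$ conditioned on $P$, and $(r_\pm,U_\pm)$ from $\pi$ conditioned on $R_\pm$, all independently. The coordinates $x,x',r_\pm$ are uniform.

For a pivot score $\theta$, the function $\operatorname{sgn}(t-\theta)$ is the average of $2\mathbb I\{t>\theta\}-1$ and $2\mathbb I\{t\ge\theta\}-1$. The kernel $A_0$ does not depend on the pivot coordinate and vanishes on $O^2$. Therefore $J(\pi)/(2c)$ is an average, over nondecreasing functions $\sigma:[0,1]\to\{-1,1\}$, of the quantities $G_\sigma+H$, where
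$$\begin{aligned}
G_\sigma&=\sum_\pm\mathbb E[\operatorname{sgn}(x-r_\pm)\operatorname{sgn}(T-U_\pm)]+\mathbb E[(1-2x)\sigma(T)]+\mathbb E[\sigma(U_+)-\sigma(U_-)],\\
H&=-\tfrac18\,\mathbb E[\kappa(x,x')\operatorname{sgn}(x-x')\operatorname{sgn}(T-T')].
\end{aligned}$$
Fix such a function $\sigma$.

*Step 3: bounding $G_\sigma$.* Let $w=\mathbb P\{\sigma(U_+)=-1\}+\mathbb P\{\sigma(U_-)=1\}$. The last term of $G_\sigma$ equals $2-2w$. For a probe $x$ with score $t$, let
$$\varepsilon(x,t)=\mathbb E\big[1-\operatorname{sgn}(x-r_{\sigma(t)})\operatorname{sgn}(t-U_{\sigma(t)})\big]$$
be its disagreement with the ruler on its own side. Put $\bar\varepsilon=\mathbb E\,\varepsilon(x,T)$.

In the first sum, that ruler contributes $1-\varepsilon(x,t)$. For the other ruler, $\operatorname{sgn}(t-U_{-\sigma(t)})=\sigma(t)$ except with probability at most $w$. Its contribution is thus at most $(2x-1)\sigma(t)+2w$. Adding up,
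$$G_\sigma\le3-\bar\varepsilon.\tag{14}$$

*Step 4: bounding $H$.* Set
$$\chi=\frac{1+\sigma(T)\sigma(T')}2\operatorname{sgn}(x-x')+\frac{\sigma(T)-\sigma(T')}2.$$
Suppose that $\operatorname{sgn}(T-T')\ne\chi$, with $x<x'$ say. Then $\sigma(T)=\sigma(T')$ and $T\ge T'$. For a ruler point $r\in(x,x')$ with score $u$, the integrands defining $\varepsilon(x,T)$ and $\varepsilon(x',T')$ add up to
$$2+\operatorname{sgn}(T-u)-\operatorname{sgn}(T'-u)\ge2.$$
They are nonnegative elsewhere, so $|x-x'|\le\max\{\varepsilon(x,T),\varepsilon(x',T')\}$. Since $x'$ is uniform and independent of $(x,T)$, and symmetrically, this event has probability at most $4\bar\varepsilon$. As $|\kappa|\le1$, we obtain
$$H\le\bar\varepsilon-\tfrac18\,\mathbb E[\kappa(x,x')\operatorname{sgn}(x-x')\chi].$$

Direct computation gives
$$\iint\kappa=\tfrac13,\qquad\int_0^1\kappa(x,y)\operatorname{sgn}(x-y)\,dy=0,\qquad\kappa(x,y)=\int_0^1\operatorname{sgn}(x-u)\operatorname{sgn}(y-u)\,du.$$
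Let $h(x)=\mathbb E[\sigma(T)\mid x]$. The last expectation then equals $1/6+Q(h)/2$, where
$$Q(h)=\int_0^1\Big(\int_0^1h(x)\operatorname{sgn}(x-u)\,dx\Big)^2du.$$
Together with (14), this yields
$$G_\sigma+H\le3-\tfrac1{48}-\tfrac1{16}Q(h).\tag{15}$$
The inner integral in $Q(h)$ has derivative $-2h(u)$ almost everywhere. So $Q(h)=0$ only if $h=0$ almost everywhere.

*Step 5: conclusion.* Consider the rule that gives the score $r/3$ on $R_-$, the score $1/2$ on $O$ and the score $(2+r)/3$ on $R_+$, and that gives the probe $x$ the score $x/3$ or $(2+x)/3$ according to a fair coin. For this rule, $G_\sigma=3$ and $H=-1/48$.

By (15), this rule is a mixed median, and every mixed median $\pi$ admits a threshold function $\sigma$ for which $h=0$. In other words, almost every probe falls on each side of the threshold with probability $1/2$. Given two probes, $\operatorname{sgn}(T-T')$ therefore takes each of the values $\pm1$ with probability at least $1/4$. Since $|1-b|+|1+b|=2$ for $b\in\{-1,0,1\}$, we get
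$$d(\pi,s)\ge\ell^2/4\qquad\text{for every mixed median }\pi\text{ and every }s\in\mathcal S.\tag{16}$$
By Lemmas A.1 and A.2, every limit point of $d(s_n,s)$ along a minimizing sequence equals $d(\pi,s)$ for some mixed median $\pi$. The theorem follows. ∎

### B.8 Proof of Corollary 4.1

Let $A_B,N_B,\Delta_B$ be the margin, the tie frequency and the criterion of the first $B$ draws. By (1),
$$\sup_{s\in\mathcal S}|\Delta_B(s)-\Delta(s)|\le\tfrac12\iint\big(|A_B-A|+|N_B-N|\big)\,d\mu\,d\mu.$$
The right-hand side tends to zero almost surely, by the strong law of large numbers, Fubini's theorem and dominated convergence. On that event $(\bar s_B)$ is a minimizing sequence, and Theorems 3.1 and 3.3 apply. ∎

### B.9 Proof of Corollary 4.2

Fix $s\in\mathcal S$ and a minimizing sequence $(s_m)$. Consider the two functions $F$ that represent $\Delta(\cdot)$ and $d(\cdot,s)$, with their approximation errors $e_j$ as in (9). Almost surely, $\mu_n\to\mu$ weakly. By the strong law for bounded $U$-statistics [15], we also have almost surely, for all $m$ and $j$,
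$$\Delta_n(s_m)\to\Delta(s_m),\qquad\iint e_j\,d\mu_n\,d\mu_n\to\iint e_j\,d\mu\,d\mu.$$

Work on this event, and replace $\hat s_n$ by its mid-ranks under $\mu_n$. The proof of Lemma A.2 applies with first marginals $\mu_n$. Every subsequence thus has a further subsequence along which $\Delta_n(\hat s_n)\to\Delta(\pi)$ and $d_n(\hat s_n,s)\to d(\pi,s)$, for some mixed rule $\pi$. Since $\Delta_n(\hat s_n)\le\Delta_n(s_m)$ for every $m$, the rule $\pi$ is a mixed median.

Assertion (b) now follows from (16). For (a), take $s=\bar s$. By (10), the rule $\pi$ is the limit of a minimizing sequence of scoring functions. By Theorem 3.1 and uniqueness, the distance from these functions to $\bar s$ tends to zero. Hence $d(\pi,\bar s)=0$. ∎
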